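# LOWER BOUNDS FOR THE SIZE OF HIGHER-ORDER OPTIMALITY CONDITIONS FOR A MINIMAX

Claude

*Autonomous unpublished manuscript*

Suppose that the strict local minimisers of order $k\ge3$ of finite maxima of $C^k$ functions on $\mathbb R^n$ are characterised by attaching, semialgebraically, $N$ numbers to each function at each member of an $s$-parameter family of generalised directions. It is shown that $s+(n-1)N\ge(n-18)M$, where $M=\binom{n+k-1}{k-1}$, and that $s+(n-1)N=(n-1)M$ can be achieved for every $N<M$. For polynomial families indexed by intervals, no finite $s$ and $N$ suffice.

## 1. INTRODUCTION

Let $f_\alpha$ $(\alpha\in Q)$ and $g_\beta$ $(\beta\in B)$ be real functions on $\mathbb R^n$, with upper envelopes $F$ and $G$. This paper concerns the problem

$$\text{(P)}\qquad \min\{F(x)\mid G(x)\le0\}$$

near a feasible point, which we take to be $0$, with $F(0)=0$. This point is a *strict local minimiser of order $k$* if $F(x)\ge\sigma|x|^k$ for some $\sigma>0$ and all feasible $x$ near $0$.

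Luu and Oettli [13] replace each $f_\alpha$ by $k$ approximating functions of a direction, not necessarily homogeneous, and treat each $g_\beta$ likewise. There is a gap between their necessary and sufficient conditions. Studniarski's criterion [15] has no gap, but it differentiates $F$ as a whole. We ask what it costs to close the gap while keeping the functions separate. One may use more approximating functions, say $N$, or replace directions by objects with more parameters, say $s$. Put

$$M:=\binom{n+k-1}{k-1}.$$

For finitely many $C^k$ functions, no constraints, $k\ge3$, and semialgebraic rules of approximation, the least possible value of $s+(n-1)N$ lies between $(n-18)M$ and $(n-1)M$. This holds for each prescribed $N<M$ (Theorems 2.4 and 3.4), so the whole trade-off is determined up to a factor $1+O(1/n)$, uniformly in $k$. For example, rays suffice as test arcs at order one and parabolas at order two [3, 4]. At order three the smallest semialgebraic family of test arcs has $(\frac12+o(1))n^3$ parameters. Section 4 gives two impossibility theorems for infinite index sets.

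Higher-order conditions along polynomial curves are studied by Cartis, Gould and Toint [6]. Basu and Roy [2] bound the degree of an arc entering a given semialgebraic set, and Grandjean and Michalska [8] construct testing curves for one fixed set. Here a single family must serve all problems, and we know of no earlier lower bounds for its size.

Lemma 3.1 adapts the fooling set method of communication complexity; for real-valued models see [1, 9, 14]. The chains of binomials in Section 3 are modelled on [12, Example 1]. The frames in Section 2 are a variant of the Frenet frames of sequences [5].

## 2. OPTIMALITY CONDITIONS AND THEIR SIZE

Fix $k$ and a class $\mathcal F$ of functions on $\mathbb R^n$ vanishing at $0$. In Sections 2 and 3, $\mathcal F$ consists of all such functions of class $C^k$.

A *problem* is a finite list $(f_\alpha)_{\alpha\in Q}$ in $\mathcal F$, with objective $F=\max_\alpha f_\alpha$ and no constraints. It *grows* if $\liminf_{x\to0}F(x)/|x|^k>0$, and it *descends* if this lower limit is negative. Growth means that $0$ is a strict local minimiser of order $k$. It fails precisely when there is a *bad sequence*, that is, a sequence of nonzero points $x_\nu\to0$ with

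$$\limsup_{\nu\to\infty}f_\alpha(x_\nu)/|x_\nu|^k\le0\quad\forall\,\alpha\in Q.\tag{1}$$

**DEFINITION 2.1:** A *scheme* is a map $\varphi:\mathcal F\times T\to\mathbb R^a$. A *test* based on it is a condition of the form

$$R\big(\tau,(\varphi(f_\alpha,\tau))_{\alpha\in Q}\big)\quad\forall\,\tau\in T,$$

where $R$ is an arbitrary relation. The scheme is *exact* if some test is passed by the growing problems and by no others.

A problem is *hidden* if it descends, and yet for every $\tau$ some growing problem has the same list of values $\varphi(f_\alpha,\tau)$.

A hidden problem passes every test that is necessary for a local minimum, or even just for growth. So a scheme with a hidden problem is not exact.

One real number can encode a whole Taylor polynomial, so counting numbers requires a tameness assumption. Call a family $(f^p)_{p\in P}$ in $\mathcal F$ *semialgebraic* if $(p,x)\mapsto f^p(x)$ is semialgebraic.

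**DEFINITION 2.2:** A scheme has *size* $(s,N)$ if $T$ is semialgebraic with $\dim T\le s$ and, for every semialgebraic family,

(a) the map $(p,\tau)\mapsto\varphi(f^p,\tau)$ is semialgebraic;

(b) for each $\tau$, the set $\{\varphi(f^p,\tau)\mid p\in P\}$ has dimension at most $N$.

We use the following standard facts [7, Chapters 2, 4 and 6].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- For a semialgebraic map, the points of the image whose fibres have dimension $c$ form a semialgebraic set $Y$. If $Y\neq\emptyset$, its preimage has dimension $\dim Y+c$.
- A nonempty semialgebraic set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$.
- A semialgebraic family of nonempty sets has a semialgebraic selection.

**EXAMPLE 2.3:** The Dini and Fréchet derivatives of [13, Examples 2.5 and 2.7] give schemes of size $(n,k)$, and conditions (1) and (3) of [13] are tests. The first $k$ Taylor coefficients of $f$ along the curves $td_1+\dots+t^kd_k$ give a scheme of size $(kn,k)$. Appending $\nabla f(0)$ gives size $(kn,k+n)$. Since $R$ is arbitrary, it may assert the existence of multipliers depending on $\tau$.

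**THEOREM 2.4.** *For all $n,k\ge1$ and every integer $0\le N<M$, there is an exact scheme of size $((n-1)(M-N),\,N)$.*

PROOF: Replacing each function by its Taylor polynomial of degree $k$ does not affect (1). So we work in the space $V$ of polynomials of degree at most $k$ without constant term, with the monomials as an orthonormal basis. Let $V'$ be the subspace of degree at most $k-1$; it has dimension $M-1$.

For $x\ne0$ define $e(x)\in V$ by $\langle f,e(x)\rangle=f(x)/|x|^k$. The component of $e(x)$ orthogonal to $V'$ is bounded.

Given orthonormal $\ell_1,\dots,\ell_r\in V$, let $\pi_j$ be the orthogonal projection onto $\{\ell_1,\dots,\ell_j\}^\perp$, with $\pi_0$ the identity. A sequence of nonzero points $x_\nu\to0$ *realises the frame* $(\ell_1,\dots,\ell_r)$ if

$$|\pi_{j-1}e(x_\nu)|\to\infty,\qquad \frac{\pi_{j-1}e(x_\nu)}{|\pi_{j-1}e(x_\nu)|}\to\ell_j\qquad(1\le j\le r).\tag{2}$$

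If also $\pi_re(x_\nu)\to w$, it realises the *complete frame* $(\ell_1,\dots,\ell_r;w)$. In both cases we call $r$ the length. By induction each $\ell_j$ lies in $V'$, so $r\le M-1$. If $\pi_re(x_\nu)$ is unbounded, a subsequence realises a longer frame. Hence every sequence has a subsequence realising a complete frame.

Put $L:=M-N$. Let $T$ be the disjoint union of the realisable frames of length $L$ and the realisable complete frames of length less than $L$. Every sequence has a subsequence realising some $\tau\in T$.

Let $X(\tau,\varepsilon)$ be the set of $x$ with $0<|x|<\varepsilon$ at which the norms in (2) exceed $1/\varepsilon$ and the other limit relations hold to within $\varepsilon$. Then $\tau$ is realisable if and only if $X(\tau,\varepsilon)\neq\emptyset$ for all $\varepsilon>0$. So $T$ is semialgebraic.

Each $\tau\in T$ has at most $L$ entries. When the preceding entries are fixed, the next one is a limit value at $0$ of a semialgebraic map defined on a subset of $\mathbb R^n\setminus\{0\}$. If $\Gamma$ is the graph of this map and $v$ is such a value, then $(0,v)\in\operatorname{cl}\Gamma\setminus\Gamma$. These values therefore form a set of dimension at most $n-1$. Thus $\dim T\le(n-1)L$.

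The value $\varphi(f,\tau)$ records which of the following cases occurs, together with the data listed. Let $(x_\nu)$ be any sequence realising $\tau$.

(i) Some $\langle f,\ell_j\rangle$ is nonzero. Record the sign of the first such number. For this $j$,
$$f(x_\nu)/|x_\nu|^k=\langle f,\pi_{j-1}e(x_\nu)\rangle$$
tends to infinity with that sign.

(ii) All $\langle f,\ell_j\rangle$ vanish and $\tau$ is complete. Record the sign of $\langle f,w\rangle=\lim f(x_\nu)/|x_\nu|^k$.

(iii) All $\langle f,\ell_j\rangle$ vanish and $\tau$ is a frame of length $L\ge1$. The linear coordinates of $e(x)$ dominate the others as $x\to0$. Hence $x_\nu/|x_\nu|$ converges to the vector $d$ determined by $\ell_1=\langle d,\cdot\rangle$. Write $f=f'+f''$ with $f'\in V'$ and $f''$ homogeneous of degree $k$, and record $(f',f''(d))$. This pair ranges over a space of dimension $(M-1-L)+1=N$, and
$$f(x_\nu)/|x_\nu|^k=f'(x_\nu)/|x_\nu|^k+f''(d)+o(1).$$

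This scheme has the stated size. For a sequence realising $\tau$, the validity of (1) depends only on the sequence and the values $\varphi(f_\alpha,\tau)$. So "for every $\tau\in T$, no sequence realising $\tau$ is bad" is a test, and it characterises growth. ∎

## 3. LOWER BOUNDS FOR FINITELY MANY FUNCTIONS

We look for a large family of descending problems which grow when two of them are combined.

**LEMMA 3.1.** *Let $\mathbf f^p=(f_1^p,\dots,f_r^p)$, $p\in P$, consist of $r$ semialgebraic families. Suppose that for each $p$ there are a finite list $\mathbf h^p$ in $\mathcal F$ and a semialgebraic set $E_p$ of dimension at most $c$ such that*

(i) *the problem $(\mathbf f^p,\mathbf h^p)$ descends;*

(ii) *the problem $(\mathbf f^p,\mathbf f^{p'},\mathbf h^p)$ grows for every $p'\in P\setminus E_p$.*

*If $s+rN<\dim P-c$, then every scheme of size $(s,N)$ has a hidden problem of the form $(\mathbf f^p,\mathbf f^p,\mathbf h^p)$.*

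PROOF: The semialgebraic map
$$\Phi(p,\tau):=\big(\tau,\varphi(f_1^p,\tau),\dots,\varphi(f_r^p,\tau)\big)$$
has an image of dimension at most $s+rN$. The union $Z$ of its fibres of dimension at most $c$ is semialgebraic, and $\dim Z\le s+rN+c<\dim P$. So some $p\in P$ lies outside the projection of $Z$.

For every $\tau$, the fibre through $(p,\tau)$ then has dimension greater than $c$. It therefore contains a point $(p',\tau)$ with $p'\notin E_p$. The descending problem $(\mathbf f^p,\mathbf f^p,\mathbf h^p)$ and the growing problem $(\mathbf f^p,\mathbf f^{p'},\mathbf h^p)$ have the same values at $\tau$. ∎

From now on $k\ge3$. We write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $u=y/t$, and we omit the index of a sequence. Let $[q_1,\dots,q_m]$ denote the list of $m+1$ functions

$$q_1-t^k,\quad\dots,\quad q_m-t^k,\quad-(q_1+\dots+q_m)-t^k.$$

Suppose that a problem contains $-t$ and $|y|^2-\varepsilon^2t^2$. Along a bad sequence the second function gives $|x|=O(|t|)$, and the first then gives $t>0$ eventually. Thus

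$$t>0,\qquad|x|=O(t),\qquad\limsup|u|\le\varepsilon.\tag{3}$$

If the problem also contains $[q_1,\dots,q_m]$, then eventually each $q_j\le2t^k$ and $\sum q_j\ge-2t^k$. Hence

$$q_j=O(t^k)\qquad(1\le j\le m).\tag{4}$$

**PROPOSITION 3.2.** *Let $k=3$ and $n\ge3$. Every scheme of size $(s,N)$ with*
$$s+(n-1)N<(n-2)\Big(\binom n2-1\Big)$$
*has a hidden problem consisting of $2n+2$ polynomials of degree at most three.*

PROOF: Let $H$ be the space of quadratic forms on $\mathbb R^{n-1}$, so that $\dim H=\binom n2$. For $p=(p_2,\dots,p_{n-1})\in H^{n-2}$, the functions $u_1$ and $u_j-p_j(u)$, $j\ge2$, are local coordinates at $0$. The equations $u_j=p_j(u)$ therefore define an analytic curve $\gamma_p(z)$ with first coordinate $z$. Its Taylor coefficients depend continuously on $p$, and near $0$

$$|u-\gamma_p(u_1)|=O\big(\max_j|u_j-p_j(u)|\big).\tag{5}$$

For $p_j=u_{j-1}^2$ the curve is $(z,z^2,z^4,\dots,z^{2^{n-2}})$. On it the quadratic monomials have pairwise distinct orders, all at most $2^{n-1}$. So the linear map taking $w\in H$ to the Taylor polynomial of degree $2^{n-1}$ of $w\circ\gamma_p$ is injective. It remains injective for $p$ in an open ball $P\subseteq H^{n-2}$.

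Fix $p\in P$. Choose a nonzero $w\in H$ for which $w\circ\gamma_p$ has the largest possible order $L$, normalised so that $w(\gamma_p(z))=z^L+\cdots$. Every form of order at least $L$ on $\gamma_p$ is a multiple of $w$, since otherwise we could cancel its leading term. Choose $\varepsilon>0$ such that $0$ is the only common zero of $w$ and the $u_j-p_j(u)$ in $|u|\le\varepsilon$. Put

$$\mathbf f^p:=[\,ty_2-p_2(y),\dots,ty_{n-1}-p_{n-1}(y)\,],$$
$$\mathbf h^p:=\big(-t,\ \ |y|^2-\varepsilon^2t^2,\ \ w(y)-3t^3,\ \ t^3-w(y)\big).$$

On the arc $t=\frac12w(\gamma_p(z))$, $y=t\gamma_p(z)$, $z\downarrow0$, we have $ty_j=p_j(y)$, $w(y)=2t^3$ and $|x|\sim t$. So $F=-t^3$ there, and $(\mathbf f^p,\mathbf h^p)$ descends.

Suppose that $(\mathbf f^p,\mathbf f^{p'},\mathbf h^p)$ has a bad sequence. By (3), (4) and the last two members of $\mathbf h^p$, eventually

$$u_j-p_j(u)=O(t),\qquad u_j-p'_j(u)=O(t),\qquad t/2\le w(u)\le4t.$$

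The choice of $\varepsilon$ forces $u\to0$, and then (5) gives $|u-\gamma_p(u_1)|=O(t)$. Since $\nabla w(0)=0$, we get $w(\gamma_p(u_1))=w(u)+o(t)$. Hence $u_1\ne0$ and $t=O(|u_1|^L)$. Moreover $(p_j-p_j')(u)=O(t)$, so

$$(p_j-p'_j)(\gamma_p(u_1))=O(t)=O(|u_1|^L).$$

Thus $p_j-p'_j$ has order at least $L$ on $\gamma_p$, and it is a multiple of $w$. This confines $p'$ to an affine space of dimension $n-2$. Apply Lemma 3.1 with $r=n-1$ and $c=n-2$. ∎

For higher orders we use a family of singular arcs. Given an integer $i$ with $2\le i\le k-2$, let $S$ be the span of the monomials $t^ay^b$, other than $t^{i+1}$, such that

$$i+1\le a+|b|\le k-1,\qquad 0\le b_j<i\quad(1\le j\le n-1).$$

**PROPOSITION 3.3.** *Let $k\ge4$ and $n\ge2$. Every scheme of size $(s,N)$ with $s+nN<(n-1)\dim S$ has a hidden problem consisting of $2n+2$ polynomials of degree at most $k$.*

PROOF: Write $y_n:=t^2$. For $p\in P:=S^{n-1}$ put

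$$q_j^p:=y_j^i-t^{i-1}y_{j+1}-p_j(t,y)\qquad(1\le j\le n-1),$$
$$\mathbf f^p:=[\,q_1^p,\dots,q_{n-1}^p\,],\qquad\mathbf h^p:=(-t,\ |y|^2-t^2).$$

To prove descent, substitute $t=z^{i^{n-1}}$ and $y_j=tz^{i^{j-1}}v_j$, with $v_n=1$. Then

$$y_j^i-t^{i-1}y_{j+1}=z^{i^n+i^j}(v_j^i-v_{j+1}),$$

while every monomial of $S$ has order in $z$ greater than $i^n+i^{n-1}$. For $z\neq0$ the equations $q_j^p=0$ thus become
$$v_j^i-v_{j+1}=zR_j(z,v),$$
with polynomials $R_j$. At $z=0$ they have the solution $v=(1,\dots,1)$, where the Jacobian is triangular with diagonal entries $i$. The implicit function theorem gives a solution $v(z)$. On the resulting arc, as $z\downarrow0$, we have $|x|\sim t$ and $F=-t^k$.

Now suppose that $(\mathbf f^p,\mathbf f^{p'},\mathbf h^p)$ has a bad sequence. By (3), $u=(u_1,\dots,u_{n-1})$ is bounded. Put $u_n:=t$ and divide (4) by $t^i$. Since $k-i\ge2$, the definition of $S$ gives

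$$u_j^i-u_{j+1}=O(t|u|+t^2)\qquad(1\le j\le n-1).$$

Downward induction on $j$ shows that $u\to0$, so the right side is $o(t)$. A second downward induction then gives $|u_j|\sim t^{\,i^{j-n}}$. Consequently each monomial of $S$ satisfies

$$|t^ay^b|\sim t^\rho,\qquad\rho=a+|b|+\sum_{j=1}^{n-1}b_j\,i^{j-n}.$$

The last sum is a number in $[0,1)$ whose digits in base $i$ are the $b_j$. So the exponents $\rho$ are pairwise distinct and less than $k$. It follows that no nonzero member of $S$ is $O(t^k)$ along the sequence.

But (4) gives $p'_j-p_j=q_j^p-q_j^{p'}=O(t^k)$ for every $j$. Hence $p'=p$. Apply Lemma 3.1 with $r=n$ and $c=0$. ∎

The two propositions yield our main result, which matches Theorem 2.4 for large $n$.

**THEOREM 3.4.** *Let $k\ge3$. Every scheme of size $(s,N)$ with*
$$s+(n-1)N<(n-18)M$$
*has a hidden problem consisting of $2n+2$ polynomials of degree at most $k$. In particular, it is not exact.*

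PROOF: The hypothesis forces $n>18$. For $k=3$ we have $M=(n+1)(n+2)/2$, and the bound in Proposition 3.2 equals
$$\frac{(n-2)^2}{n+2}M>(n-6)M.$$

Let $k\ge4$. Put $K:=k-1$ and $i:=\lfloor K/2\rfloor+1$. Then $2\le i\le K-1$ and $K/2\le i\le3K/4$. Let
$$M_d:=\prod_{j=1}^n\frac{j+d}{j}$$
be the number of monomials of degree at most $d$, so that $M=M_K$.

A basis of $S$ is obtained from the monomials of degree at most $K$ by discarding those of degree at most $i$, those divisible by some $y_j^i$, and $t^{i+1}$. Since $y_1^i$ is discarded twice,

$$\dim S\ge M-M_i-(n-1)M_{K-i}.$$

The bounds on $i$ give $(K-i)(j+4)\ge j+K$ and $i(j+4)\ge2(j+K)$ for $j\ge1$. Therefore

$$\frac{M_i}{M}\le\prod_{j=1}^n\frac{j+3}{j+4}=\frac4{n+4},\qquad
\frac{M_{K-i}}M\le\prod_{j=1}^n\frac{j+2}{j+4}=\frac{12}{(n+3)(n+4)}.$$

So $\dim S\ge(1-16/n)M$, and

$$s+nN\le\frac n{n-1}\big(s+(n-1)N\big)<(n-17)M<(n-1)\dim S.$$

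Proposition 3.3 now applies. ∎

A *family of test arcs* is a semialgebraic map $\gamma:T\times(0,1)\to\mathbb R^n\setminus\{0\}$, with $\gamma(\tau,z)\to0$ as $z\downarrow0$, such that a problem grows whenever
$$\liminf_{z\downarrow0}F(\gamma(\tau,z))/|\gamma(\tau,z)|^k>0\quad\forall\,\tau\in T.$$

**COROLLARY 3.5.** *For $k\ge3$, the least dimension of the parameter set of a family of test arcs lies between $(n-18)M$ and $(n-1)M$.*

PROOF: Given such a family, let $\varphi(f,\tau)$ be the sign of $\lim_{z\downarrow0}f(\gamma(\tau,z))/|\gamma(\tau,z)|^k$. This limit exists in $[-\infty,\infty]$, because $f$ may be replaced by its Taylor polynomial. The scheme is exact and has size $(\dim T,0)$, so Theorem 3.4 gives the lower bound.

For the upper bound, take $N=0$ in the proof of Theorem 2.4, so that every $\tau\in T$ is complete. Select $\gamma(\tau,z)\in X(\tau,z)$ semialgebraically. The limit of $f(x)/|x|^k$ is the same along all sequences realising $\tau$. Hence a bad sequence yields an arc of the family on which the lower limit above is not positive. ∎

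If the approximating functions are continuous in $f$ and each direction is to be settled separately, their least number can be found exactly, without semialgebraicity. Fix a unit vector $d$. Say that a problem *grows in direction $d$* if $\liminf_{t\downarrow0,\,h\to d}F(th)/t^k>0$. Let $V$ and $V'$ be as in Theorem 2.4.

**PROPOSITION 3.6.** *Let $n,k\ge1$. There is a continuous $\psi:V\to\mathbb R^N$ whose values $\psi(f_\alpha)$ determine whether a problem in $V$ grows in direction $d$ if and only if $N\ge M$.*

PROOF: The map $f\mapsto(f',f''(d))$ shows that $M$ numbers suffice.

Let $N<M$. The Borsuk–Ulam theorem, applied to the unit sphere of the $M$-dimensional space $V'\oplus\mathbb R\langle d,\cdot\rangle^k$, gives a nonzero $f$ in this space with $\psi(f)=\psi(-f)$.

Along some sequence $t\downarrow0$, $h\to d$, the quotient $f(th)/t^k$ has a nonzero, possibly infinite, limit. This is clear if $f'=0$. Otherwise choose $h$ off the zero set of the lowest homogeneous part of $f$, and then choose $t$ small. Changing the sign of $f$ if necessary, we may assume that the limit exceeds some $c>0$.

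Put $g:=c\langle d,\cdot\rangle^k-f$. The problem $(f,g)$ grows in direction $d$, since $\max(f,g)\ge\frac c2\langle d,\cdot\rangle^k$. The problem $(-f,g)$ has the same values of $\psi$, but its objective is eventually negative along the sequence. ∎

In this setting $k$ numbers per direction, as in [13], are therefore enough only when $n=1$ or $k=1$.

## 4. LOWER BOUNDS FOR INFINITELY MANY FUNCTIONS

In this section $n=2$ and $x=(t,y)$. First let $\mathcal F$ be the class of functions $\max_{\alpha\in[0,1]}f(x,\alpha)$ that vanish at $0$, with $f$ a polynomial. A problem is now a minimax over finitely many intervals. A scheme may use each interval as a whole, including the inactive indices, whose influence on second-order conditions was discovered by Kawasaki [10].

**THEOREM 4.1.** *For this class and any $k\ge3$, every scheme of finite size $(s,N)$ has a hidden problem.*

PROOF: Choose an integer $m>s+2N+1$. For $p\in P:=[-1,1]^{m-1}$ put

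$$w_p(t):=\sum_{j=1}^{m-1}p_jt^{2+j/m}\qquad(0\le t\le1),$$
$$W_p(t):=\max_{\alpha\in[0,1]}\big[w_p(\alpha^m)+w_p'(\alpha^m)(t-\alpha^m)-4m(t-\alpha^m)^2\big]\qquad(t\in\mathbb R).$$

The bracket is a polynomial in $(p,t,\alpha)$. Since $|w_p''|\le6m$, Taylor's theorem shows that $W_p=w_p$ on $[0,1]$. Let

$$\mathbf f^p:=\big(W_p(t)-y-t^k,\ \ W_{-p}(t)+y-t^k\big),\qquad\mathbf h^p:=(-t,\ y^2-t^2).$$

The problem $(\mathbf f^p,\mathbf h^p)$ descends along $y=w_p(t)$. Along a bad sequence for $(\mathbf f^p,\mathbf f^{p'},\mathbf h^p)$, (3) holds, and both $y-w_p(t)$ and $y-w_{p'}(t)$ are $O(t^k)$. The exponents $2+j/m$ are distinct and less than $k$, so $p=p'$. The proof of Lemma 3.1 is valid for any class $\mathcal F$, and we apply it with $r=2$ and $c=0$. ∎

For $C^\infty$ data even countably many semicontinuous approximating functions can fail, and they do so already at order two. We return to (P) with $Q=B=[0,1]$. Let $\mathcal S$ be the set of $g\in C^\infty(\mathbb R^2\times[0,1])$ such that $g(0,0)=0>g(0,\beta)$ for $\beta>0$. Thus $0$ is the only active index.

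**ASSUMPTION 4.2.** *$T$ is a Polish space, and $\psi:\mathcal S\times T\to[-\infty,\infty]$ has the following properties.*

(a) *$\psi$ is Borel measurable, where $\mathcal S$ carries the $C^\infty$ topology.*

(b) *$\psi(g,\cdot)$ depends only on the germ of $g$ at $(x,\beta)=(0,0)$.*

(c) *$\psi(g,\cdot)$ is of the first Baire class for each $g$.*

Condition (c) follows from upper semicontinuity, which [13, Assumption 2.1(c)] imposes. No homogeneity is assumed. Countably many approximating functions are covered by replacing $T$ with $T\times\mathbb N$.

**THEOREM 4.3.** *Under Assumption 4.2 there are $f,g,\tilde g\in\mathcal S$ with $\psi(g,\cdot)=\psi(\tilde g,\cdot)$ such that $0$ is a strict local minimiser of order two for* (P) *with data $(f,g)$, but is not a local minimiser with data $(f,\tilde g)$. Both constraint systems are affine in $x$ and have a Slater point.*

PROOF: Take a smooth, locally finite partition of unity $(\theta_j)_{j\ge1}$ on $(0,1]$, with compact supports, such that each $\theta_j$ equals $1$ on some interval. Let $\chi_j$ be smooth, supported in that interval, with range $[-1,1]$. Choose $\rho_j\in(0,1)$ with
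$$\rho_{j+1}\le\rho_j/32,\qquad\rho_j\big(\|\theta_j\|_{C^j}+\|\chi_j\|_{C^j}\big)\le2^{-j}.$$

For $\omega\in\Omega:=\{0,1\}^{\mathbb N}$ put

$$a_\omega:=\sum_j2\omega_j(\rho_j+\rho_{j+1})\chi_j,\qquad b:=\sum_j2\rho_j\rho_{j+1}\theta_j,$$
$$g_\omega(x,\beta):=y+a_\omega(\beta)t-b(\beta),\qquad f_\omega(x,\alpha):=-y-t^2+a_\omega(\alpha)t-b(\alpha).$$

The series converge in $C^\infty[0,1]$, uniformly in $\omega$. So $f_\omega,g_\omega\in\mathcal S$, and they depend continuously on $\omega$. Their envelopes are $-y-t^2+h_\omega(t)$ and $y+h_\omega(t)$, where

$$h_\omega(t)=\max\Big\{0,\ \sup_{\omega_j=1}\big[2(\rho_j+\rho_{j+1})|t|-2\rho_j\rho_{j+1}\big]\Big\}.$$

In particular $(0,-1)$ is a Slater point.

The $j$-th bracket is a chord of $2t^2$. Hence $h_\omega(t)\ge2t^2$ if $\omega_j=1$ and $\rho_{j+1}\le|t|\le\rho_j$. Write $\bar\omega$ for the complementary sequence. For the data $(f_\omega,g_{\bar\omega})$, feasible points near $0$ satisfy
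$$F\ge h_\omega+h_{\bar\omega}-t^2\ge t^2\qquad\text{and}\qquad F\ge|y|-t^2.$$
Thus $3F\ge t^2+|y|\ge|x|^2$, and $0$ is a strict local minimiser of order two.

Now let $\omega_j=0$ and $t=\rho_j/2$. The brackets with index less than $j$ are nonpositive, and those with greater index are at most $4\rho_{j+1}t\le t^2/4$. For the data $(f_\omega,g_\omega)$, the feasible point $(t,-h_\omega(t))$ therefore has $F\le-t^2/2$. So $0$ is not a local minimiser if $\omega$ has infinitely many zeros.

Give $\Omega$ the fair coin measure, which is preserved by $\omega\mapsto\bar\omega$. It remains to show that $\Psi_\omega:=\psi(g_\omega,\cdot)$ is one and the same function for almost all $\omega$. We can then take $(f,g,\tilde g)=(f_\omega,g_{\bar\omega},g_\omega)$ for a suitable $\omega$. By (b), $\Psi_\omega$ is unchanged when finitely many $\omega_j$ are changed.

Fix rationals $c<c'$ and a countable base of $T$. Call a basic open set $U$ *good* if there is a set $\Omega_U$ of measure one such that no $\tau\in U$ and $\omega,\omega'\in\Omega_U$ satisfy both $\Psi_\omega(\tau)\le c$ and $\Psi_{\omega'}(\tau)\ge c'$. Let $Z$ be the complement of the union of the good sets, and suppose that $Z\neq\emptyset$.

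A function of the first Baire class on a nonempty Polish space has a point of continuity [11, Section 24]. So for each $\omega$ there is a basic $U$ meeting $Z$ such that either $\Psi_\omega>c$ throughout $U\cap Z$, or $\Psi_\omega<c'$ throughout $U\cap Z$. For fixed $U$, each alternative defines a coanalytic subset of $\Omega$ by (a), and such sets are measurable [11, Section 21]. By Kolmogorov's zero–one law each has measure $0$ or $1$.

These countably many events cover $\Omega$, so one of them has measure one. Intersecting it with the sets $\Omega_{U'}$ of all good $U'$ shows that the corresponding $U$ is good. This contradicts $U\cap Z\ne\emptyset$.

Hence the good sets cover $T$. Intersecting the sets $\Omega_U$ over all good $U$ and all rational pairs $c<c'$ gives a set of measure one on which $\Psi_\omega$ does not depend on $\omega$. ∎

**EXAMPLE 4.4:** The first Baire class cannot be replaced by the second in Theorem 4.3. Let $T$ be the Polish space of sequences $(x_\nu)$ with $0<|x_\nu|\le1/\nu$. Put $\psi(g,\tau)=1$ if $G(x_\nu)\le0$ for all large $\nu$, and $\psi(g,\tau)=0$ otherwise. Then (a) holds, and so does (b), because the maximising indices tend to $0$ with $x$. The function $\psi(g,\cdot)$ is the indicator of an $F_\sigma$ set, so it is of the second Baire class. It determines the feasible set near $0$.
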